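# A short proof of oracle recovery for convex multivariate regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Multivariate regression with correlated errors asks for two sparse objects at once, the coefficient matrix and the error precision matrix. The main theorem of Zhu [2020] says that a difference of convex algorithm for this problem returns the oracle estimator, and it gives entrywise rates of convergence. In this article, we give a short, self-contained proof. An exact decomposition of the likelihood replaces the joint optimality conditions, and an entry-by-entry comparison of objective values solves the nonconvex initialization problem. The only imported results are Brouwer's theorem and two scalar tail bounds. The printed theorem is false if its hidden constants are absolute. We prove it with three corrections that its original proof also needs, keeping all of its conclusions and the orders of its assumptions in dimension and sparsity.

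## 1 Introduction

*Multivariate linear regression* relates several responses to one set of predictors. In high dimensions, one hopes to learn which predictors matter and which responses remain conditionally dependent once the predictors are accounted for.

Rothman et al. [2010] approach both questions through a penalized likelihood, which is not jointly convex. It becomes convex in the natural parameters, as in the conditional graphical models of Sohn and Kim [2012], Wytock and Kolter [2013], and Yuan and Zhang [2014]. Zhu [2020] combines these parameters with truncated lasso penalties and a difference of convex (DC) algorithm. Theorem 3 of that paper, its main result, asserts recovery of the oracle estimator. More recently, Zhao and Feng [2026] develop self-concordant algorithms for the same loss. The only earlier proof of the recovery theorem that we know is the original one. It uses joint convexity and five lemmas, which in turn rely on the nonconvex graphical model theory of Zhu and Li [2018] and the lasso theory of Bühlmann and van de Geer [2011].

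In this article, we simplify the proof in three ways. First, we expand the loss around the oracle least squares fit. The relevant DC subproblem becomes a sum of three terms that are minimized at the same point, so joint convexity and the joint score equations are not needed. Second, we compare the initial lasso with that same fit instead of with the truth. One set of noise bounds then serves both the initializer and the oracle. Third, we solve the nonconvex initialization problem by a scalar inequality for each entry. This removes the appeal to Zhu and Li [2018], and the problem need not be convex.

Several ingredients are borrowed. The plan of showing that one step reaches the oracle and the next stays there is that of Fan et al. [2014] and Zhu [2020]. Lemma 3 is the fixed point argument of Ravikumar et al. [2011], with an exact remainder in place of their power series. Lemma 2 is the standard lasso inequality [Bickel et al., 2009], centered at the oracle fit as in Zhang [2013]. Curvature from a spectral constraint is used by Loh and Wainwright [2017] and Zhu and Li [2018]. Related global optimality arguments for regression appear in Fan and Lv [2011] and Zhang and Zhang [2012].

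Section 2 gives the model and the decomposition, Section 3 the algorithm, and Section 4 the theorem. Section 5 has closing remarks. Assumptions and proofs are in the Appendix. Labels such as (S4) always refer to the supplement of Zhu [2020].

## 2 Models

Let $Y=XC^0+E$, where the rows of $E\in\mathbb R^{n\times q}$ are independent $N(0,\Sigma)$ vectors and $q\ge2$. The design $X\in\mathbb R^{n\times p}$ is fixed. As in the original proof, its columns are normalized so that $\|X_{\cdot i}\|_2^2\le n$. Put $\Omega^0=\Sigma^{-1}$ and $B^0=C^0\Omega^0$.

Let $S$ be the set of nonzero rows of $C^0$, with $p_0=|S|\ge1$. Let $A$ be the support of $\Omega^0$, including the diagonal, and let $q_0$ be the largest number of nonzero entries in a row of $\Omega^0$. Write $\mathcal A$ for the space of symmetric matrices supported on $A$. The norm $\|\cdot\|_\infty$ is the largest absolute entry, and $\langle\cdot,\cdot\rangle$ is the entrywise inner product.

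In the parameters $B=C\Omega$ and $\Omega\succ0$, the negative log-likelihood is
$$
L_n(B,\Omega)=\frac1{2n}\big\|(Y\Omega-XB)\Omega^{-1/2}\big\|_F^2-\frac12\log\det\Omega .
$$
Suppose that $X_S$ has full column rank, as our assumptions will imply. Let $\widehat C$ be the least squares estimate of $C^0$ among matrices that vanish outside the rows $S$. Define
$$
R=Y-X\widehat C,\qquad \widehat\Sigma=\frac{R^\top R}{n},\qquad Z=\frac{X^\top R}{n},\qquad 
\ell_T(\Omega)=\langle T,\Omega\rangle-\log\det\Omega .
$$
The rows of $Z$ indexed by $S$ vanish. The function $\ell_T$ is strictly convex, with gradient $T-\Omega^{-1}$.

**Theorem 1.** *For every $B$ and every $\Omega\succ0$,*
$$
2L_n(B,\Omega)=\ell_{\widehat\Sigma}(\Omega)-2\sum_{i\notin S}\langle Z_{i\cdot},B_{i\cdot}\rangle+\frac1n\big\|X(B-\widehat C\Omega)\Omega^{-1/2}\big\|_F^2. \tag{1}
$$

## 3 Computation

The criterion of Zhu [2020] is
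$$
L_n(B,\Omega)+\lambda_B\sum_i\min(\|B_{i\cdot}\|_2,\tau_B)+\lambda_\Omega\sum_{j<k}\min(|\omega_{jk}|,\tau_\Omega).
$$
From a current pair $(B',\Omega')$, the DC algorithm moves to a minimizer of the relaxation
$$
L_n(B,\Omega)+\lambda_B\sum_{i:\,\|B'_{i\cdot}\|_2\le\tau_B}\|B_{i\cdot}\|_2+\lambda_\Omega\sum_{j<k:\,|\omega'_{jk}|\le\tau_\Omega}|\omega_{jk}|. \tag{2}
$$

## 4 Theory

The *oracle estimator* $(\widehat B^{\mathcal O},\widehat\Omega^{\mathcal O})$ minimizes $L_n$ subject to $\Omega\in\mathcal A$ and $B_{i\cdot}=0$ for $i\notin S$. Put $\widehat C^{\mathcal O}=\widehat B^{\mathcal O}(\widehat\Omega^{\mathcal O})^{-1}$. Under these constraints the middle term of (1) vanishes. The oracle therefore exists exactly when $\ell_{\widehat\Sigma}$ has a minimizer $\widehat\Omega$ in $\mathcal A$. It is then unique and equals $(\widehat C\widehat\Omega,\widehat\Omega)$.

The algorithm starts at $(\widetilde C\widetilde\Omega,\widetilde\Omega)$, where
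$$
\widetilde C_{\cdot j}\in\arg\min_\beta\ \frac1{2n}\|Y_{\cdot j}-X\beta\|_2^2+\lambda_0\|\beta\|_1,\qquad 
\widetilde\Sigma=\frac1n(Y-X\widetilde C)^\top(Y-X\widetilde C), \tag{3}
$$
$$
\widetilde\Omega\in\arg\min_{0\prec\Omega\preceq\sqrt{2a}\,I}\ \ell_{\widetilde\Sigma}(\Omega)+\sum_{j\ne k}\psi(|\omega_{jk}|). \tag{4}
$$
Here $\psi$ is a folded concave penalty with parameters $(\lambda,a)$, where $\lambda=\lambda_\Omega$. We only require that $\psi(0)=0$ and, for a fixed $\theta\in(0,1/4]$,
$$
\psi(x)\ge\theta\lambda x\quad(0\le x\le a\lambda),\qquad 
\psi(x)=\psi(a\lambda)\le\frac{a\lambda^2}{4\theta}\quad(x\ge a\lambda). \tag{5}
$$
MCP, SCAD and the truncated lasso satisfy (5) with $\theta=1/4$. More generally, suppose that $\psi$ is nondecreasing, differentiable and constant beyond $a\lambda$, that $\psi'(0+)=\lambda$, and that $\psi(x)+x^2/b$ is convex. Integrating $(\lambda-2x/b)_+\le\psi'(x)\le2(a\lambda-x)/b$ gives (5) with $\theta=\min(1,b/a)/4$.

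Write
$$
\sigma^2=\max_j\Sigma_{jj},\quad \Lambda=\lambda_{\max}(\Sigma),\quad \mu=\lambda_{\max}(\Omega^0),\quad \rho=\lambda_{\min}(X_S^\top X_S/n).
$$
Let $\gamma_1$ and $\gamma_2$ be the largest absolute row sums of $\Sigma$ and of $[(\tfrac12\Sigma\otimes\Sigma)_{A,A}]^{-1}$, respectively. Note that $\sigma^2\le\Lambda\le\gamma_1$. Fix $c>0$ and put $\varepsilon(m)=\sqrt{2(c+2)\log(m)/n}$.

**Theorem 2** (Zhu [2020, Theorem 3], corrected). *Let Assumptions (A1)–(A3) of the Appendix hold. There are nonrandom $(a,\lambda_B,\lambda_\Omega,\tau_B,\tau_\Omega)$ such that, with $\lambda_0=\lambda_B/\sqrt q$, the following holds with probability at least $1-6q^{-c}$. The oracle estimator exists and is unique, every DC iterate after the initial pair equals it, and*
$$
\|\widehat C^{\mathcal O}-C^0\|_\infty\le\frac{\sigma\,\varepsilon(p_0q)}{\sqrt\rho},\qquad 
\|\widehat\Omega^{\mathcal O}-\Omega^0\|_\infty\le6\gamma_2\sigma^2\varepsilon(q). \tag{6}
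$$
*Moreover, as $n\to\infty$,*
$$
\max_{i\in S}\frac{\|\widehat C^{\mathcal O}_{i\cdot}-C^0_{i\cdot}\|_2}{\sqrt q}=O_p\!\left(\sqrt{\frac{\sigma^2\log(p_0q)}{\rho n}}\right),\qquad 
\|\widehat\Omega^{\mathcal O}-\Omega^0\|_\infty=O_p\!\left(\Lambda\gamma_2\sqrt{\frac{\log q}n}\right). \tag{7}
$$

The original theorem asserts recovery with probability $1-12q^{-c}$, together with (7). Our three corrections are as follows.

1. **The row signal condition.** Display (S55) bounds $\|v\Omega^0\|_2$ by $\sqrt\mu\,\|v\|_2$, where the factor should be $\mu$. Repairing it changes the coefficient $\sqrt{\Lambda\mu}$ in (S4) to $\sigma\mu$. Example 1 in the Appendix shows that the printed version is false with absolute constants.

2. **The lasso level.** The original writes $\lambda_B$ for both $\lambda_0$ and the group penalty level. Its proof loses a factor $\sqrt q$ between (S26) and (S37), which we restore. Example 2 shows that the one-step recovery claimed there fails without this factor.

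3. **The sample size coefficients.** The original proof uses the first two inequalities of our (A3) with $\Gamma$ replaced by a number at least $\sigma^2\gamma_1\gamma_2(1+2\gamma_1^2\gamma_2)$, which exceeds $\Gamma$. See the condition preceding (S54) and the last display in the proof of its Lemma 5. The printed (S5) and (S6) have different coefficients and do not supply these inequalities.

Thus we assume no more than the original argument needs. When $\mu,\gamma_1,\gamma_2$ are bounded, as in the discussion following the original theorem, the printed assumptions imply ours up to constants. The same holds for unrestricted $\gamma_1,\gamma_2$ if $\sigma,\mu$ are bounded and $\log p=O(\log q)$, since the first inequality of (A3) then follows from the other two.

## 5 Discussions

The proof never uses the joint convexity of $L_n$. That fact, Theorem 1 of Zhu [2020], follows from the standard formula
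$$
\|U\Omega^{-1/2}\|_F^2=\max_V\{2\langle V,U\rangle-\langle V^\top V,\Omega\rangle\},
$$
whose right side is a maximum of linear functions of $(B,\Omega)$ when $U=Y\Omega-XB$.

We make no claim on two questions that the original proof also leaves open. One is whether the printed coefficients in (S5) and (S6) suffice with absolute constants. The other is whether further DC steps can make up for the choice $\lambda_0=\lambda_B$.

# Appendix

## Proof of Theorem 1

Substitute $Y\Omega-XB=R\Omega-X(B-\widehat C\Omega)$ into $2L_n$ and expand the square. The cross term is $-2\langle Z,B-\widehat C\Omega\rangle$. Since $Z$ vanishes on the rows $S$ and $\widehat C\Omega$ vanishes on the other rows, this is the middle term of (1). ∎

## Assumptions for Theorem 2

Here $x\gtrsim y$ means $x\ge Ky$ for a sufficiently large $K$ depending only on $c$ and $\theta$.

**Assumption (A1).** There are $\phi_0,M>0$ such that $\max_i\|C^0_{i\cdot}\|_2\le\sqrt q\,M$ and
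$$
\frac1n\|X\beta\|_2^2\ge\frac{\phi_0^2}{p_0}\|\beta\|_1^2\quad\text{whenever }\|\beta_{S^c}\|_1\le3\|\beta_S\|_1 .
$$

**Assumption (A2)** (Signal strength). For some $a\ge\mu^2$,
$$
\omega_{\min}:=\min_{(j,k)\in A}|\omega^0_{jk}|\gtrsim\big(\gamma_2+a(1+\gamma_1^2\gamma_2)\big)\sigma^2\sqrt{\frac{\log(pq)}n},
$$
$$
b_{\min}:=\min_{i\in S}\|B^0_{i\cdot}\|_2\gtrsim\Big(\frac{\sigma\mu p_0}{\phi_0^2}+M\gamma_2\sigma^2q_0\Big)\sqrt{\frac{q\log(pq)}n}.
$$
Every $a$ allowed in Zhu [2020] exceeds $\mu^2/2$, so doubling it meets our requirement.

**Assumption (A3)** (Sample size). With $\Gamma=\sigma^2\Lambda\gamma_1^2\gamma_2^2$,
$$
n\gtrsim\frac{\Gamma p_0q_0\log(pq)}{\phi_0^2},\qquad n\gtrsim\Gamma^2q_0^2\log q,\qquad n\gtrsim\frac{p_0^2\log(pq)}{\phi_0^4}.
$$

## Proof of Theorem 2

Put $h=p_0/\phi_0^2$. Applying (A1) to vectors supported on $S$ gives $\rho\ge1/h$. Averaging it over the sign vectors on $S$ gives $h\ge p_0\ge1$. Set
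$$
t=\varepsilon(pq),\qquad u=\varepsilon(q),\qquad \delta=3\sigma^2(u+4ht^2).
$$
Take $a$ from (A2), and choose
$$
\lambda_0=2\sigma t,\qquad \lambda_B=\sqrt q\,\lambda_0,\qquad \tau_B=\sqrt q\,(7\sigma\mu ht+2M\gamma_2q_0\delta),
$$
$$
\lambda_\Omega=2(1+\gamma_1^2\gamma_2)\delta/\theta,\qquad \tau_\Omega=a\lambda_\Omega .
$$
We use (A2) and (A3) only through the inequalities
$$
ht\le1,\qquad 8\Lambda\gamma_1^2\gamma_2^2q_0\delta\le1,\qquad \omega_{\min}\ge2\gamma_2\delta+\tau_\Omega/\theta,\qquad b_{\min}>2\tau_B. \tag{8}
$$
The first two follow from (A3). The first gives $\delta\le15\sigma^2t$, so the last two follow from (A2).

We need three lemmas, which are proved in the next section.

**Lemma 1.** *With probability at least $1-6q^{-c}$,*
$$
\|Z\|_\infty\le\sigma t,\qquad \|\widehat C-C^0\|_\infty\le\frac{\sigma\varepsilon(p_0q)}{\sqrt\rho}\le\sigma ht,\qquad \|\widehat\Sigma-\Sigma\|_\infty\le3\sigma^2u .
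$$

**Lemma 2.** *If $\|Z\|_\infty\le\sigma t$, then $\|\widetilde C-\widehat C\|_\infty\le4\sigma ht$ and $\|\widetilde\Sigma-\widehat\Sigma\|_\infty\le12\sigma^2ht^2$.*

**Lemma 3.** *Let $T$ be symmetric with $\|T-\Sigma\|_\infty\le\eta\le\delta$. Then $\ell_T$ has a unique minimizer $\Omega_T$ in $\mathcal A$. The gradient $G_T=T-\Omega_T^{-1}$ vanishes on $A$, and*
$$
\|\Omega_T-\Omega^0\|_\infty\le2\gamma_2\eta,\qquad \|\Omega_T\|_{\rm op}\le\tfrac54\mu,\qquad \|G_T\|_\infty\le\theta\lambda_\Omega .
$$

Work on the event of Lemma 1. By Lemma 2, both $\widehat\Sigma$ and $\widetilde\Sigma$ are within $\delta$ of $\Sigma$ entrywise. Lemma 3 therefore provides $\widehat\Omega=\Omega_{\widehat\Sigma}$ and $\bar\Omega=\Omega_{\widetilde\Sigma}$. In particular, the oracle is $(\widehat C\widehat\Omega,\widehat\Omega)$, and taking $\eta=3\sigma^2u$ gives (6). By (8),
$$
|\widehat\omega_{jk}|,\ |\bar\omega_{jk}|\ \ge\ a\lambda_\Omega/\theta\ >\ \tau_\Omega\qquad\text{for }(j,k)\in A. \tag{9}
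$$

**Step 1: the only solution of (4) is $\bar\Omega$.** It is feasible because $\frac54\mu\le\sqrt{2a}$. On the convex feasible set, the second derivative of $\ell_{\widetilde\Sigma}$ in a symmetric direction $D$ is $\operatorname{Tr}(\Omega^{-1}D\Omega^{-1}D)\ge\|D\|_F^2/(2a)$. Write $G=G_{\widetilde\Sigma}$ and $\lambda=\lambda_\Omega$. By Taylor's theorem, moving to a feasible $\Omega=\bar\Omega+D$ raises the objective by at least
$$
\sum_{j,k}\Big[G_{jk}D_{jk}+\frac{D_{jk}^2}{4a}+\mathbb I(j\ne k)\big\{\psi(|\omega_{jk}|)-\psi(|\bar\omega_{jk}|)\big\}\Big].
$$
A summand is zero if $D_{jk}=0$. We check that it is positive if $x=|D_{jk}|>0$.

* If $(j,k)\notin A$, the summand is at least $\psi(x)-\theta\lambda x+x^2/(4a)$. This is positive by (5) when $x\le a\lambda$, and because $x/(4a)>\theta\lambda$ when $x>a\lambda$.
* If $(j,k)\in A$, then $G_{jk}=0$, and by (9) the penalty changes only if $|\omega_{jk}|<a\lambda$. In that case $x>a\lambda(1/\theta-1)\ge a\lambda/\sqrt\theta$. So $x^2/(4a)$ exceeds $a\lambda^2/(4\theta)$, which bounds any saving in the penalty.

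Hence $\widetilde\Omega=\bar\Omega$.

**Step 2: the initializer and the oracle give the same relaxation.** Let $(C,\Omega)$ be either $(\widetilde C,\widetilde\Omega)$ or $(\widehat C,\widehat\Omega)$. In both cases $\|C-C^0\|_\infty\le5\sigma ht$. Also $\|\Omega-\Omega^0\|_{\rm op}\le2\gamma_2q_0\delta$, since this symmetric matrix has at most $q_0$ nonzero entries per row. For every $i$,
$$
\|(C\Omega-B^0)_{i\cdot}\|_2\le\|C_{i\cdot}-C^0_{i\cdot}\|_2\|\Omega\|_{\rm op}+\|C^0_{i\cdot}\|_2\|\Omega-\Omega^0\|_{\rm op}\le\tau_B .
$$
As $b_{\min}>2\tau_B$, the rows of $C\Omega$ with norm above $\tau_B$ are exactly those in $S$. By (9), the entries of $\Omega$ above $\tau_\Omega$ in absolute value are exactly those in $A$. By Theorem 1, twice the objective (2) is therefore, in both cases, the following function of $(B,\Omega)$:
$$
\Big[\ell_{\widehat\Sigma}(\Omega)+\lambda_\Omega\!\!\sum_{(j,k)\notin A}\!\!|\omega_{jk}|\Big]
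+2\sum_{i\notin S}\Big[\lambda_B\|B_{i\cdot}\|_2-\langle Z_{i\cdot},B_{i\cdot}\rangle\Big]
+\frac1n\big\|X(B-\widehat C\Omega)\Omega^{-1/2}\big\|_F^2. \tag{10}
$$

**Step 3: the oracle is the only minimizer of (10).** For $\Omega\ne\widehat\Omega$, strict convexity and Lemma 3 give
$$
\ell_{\widehat\Sigma}(\Omega)-\ell_{\widehat\Sigma}(\widehat\Omega)>\langle G_{\widehat\Sigma},\Omega-\widehat\Omega\rangle\ge-\lambda_\Omega\sum_{(j,k)\notin A}|\omega_{jk}|.
$$
So the first term of (10) is minimized only at $\widehat\Omega$. Since $\|Z_{i\cdot}\|_2\le\lambda_B/2$, the second term is nonnegative, and it is zero exactly when $B$ vanishes outside the rows $S$. The third term is nonnegative, and for such $B$ it is zero exactly when $B=\widehat C\Omega$, because $\rho>0$. The unique minimizer is thus $(\widehat C\widehat\Omega,\widehat\Omega)$. By Step 2, the algorithm reaches it in one step and stays there.

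**The rates (7).** By passing to subsequences, we may assume that $q\to\infty$ or that $q$ is bounded. In the first case (7) follows from (6).

Suppose that $q$ is bounded, and put $W=\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2}-I$. The matrix $n(I+W)$ is standard Wishart with $n-p_0$ degrees of freedom, and $p_0\le1/t\le\sqrt n$. Hence $\|W\|_F=O_p(n^{-1/2})$. With probability tending to one, $\widehat\Sigma\succ0$, so the oracle exists. The first rate follows from (11) below, which holds for every $c$ without a condition on $n$.

For the second rate, put $N=\Sigma^{1/2}(\widehat\Omega-\Omega^0)\Sigma^{1/2}$. The score equation $\langle\widehat\Sigma-\widehat\Omega^{-1},\widehat\Omega-\Omega^0\rangle=0$ gives
$$
\frac{\|N\|_F^2}{1+\|N\|_F}\le\operatorname{Tr}\{N^2(I+N)^{-1}\}=-\langle W,N\rangle\le\|W\|_F\|N\|_F .
$$
So $\|N\|_F=O_p(n^{-1/2})$. By (12) below, $\|\widehat\Omega-\Omega^0\|_\infty\le\gamma_2\|\Sigma^{1/2}N\Sigma^{1/2}\|_\infty\le\gamma_2\sigma^2\|N\|_F$. ∎

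## Proofs of Lemmas 1–3

**Proof of Lemma 1.** If $\xi_1,\dots,\xi_m$ are centered Gaussian variables with variances at most $w^2/n$, a union bound gives
$$
\mathbb P\big(\max_l|\xi_l|>w\,\varepsilon(m)\big)\le2m^{-c-1}. \tag{11}
$$
Let $P$ be the projection onto the column space of $X_S$, so that $R=(I-P)E$. The $pq$ entries of $Z=X^\top(I-P)E/n$ have variances at most $\sigma^2/n$. The $p_0q$ entries of $(\widehat C-C^0)_S=(X_S^\top X_S)^{-1}X_S^\top E$ have variances at most $\sigma^2/(\rho n)$. By (11), each of the first two bounds fails with probability at most $2q^{-c}$.

For $v\ne0$, the ratio $n\,v^\top\widehat\Sigma v/v^\top\Sigma v$ has the $\chi^2_{n-p_0}$ distribution. We use the bound
$$
\mathbb P\big(|\chi^2_m-m|>2\sqrt{mx}+2x\big)\le2e^{-x}
$$
of Laurent and Massart [2000, Lemma 1], with $x=nu^2/2$. Since $p_0u\le ht\le1$ and $nu^2\ge2$, we have $u\le1$ and $p_0/n\le u/2$. Except with probability $2q^{-c-2}$, therefore,
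$$
|v^\top(\widehat\Sigma-\Sigma)v|\le(p_0/n+\sqrt2\,u+u^2)\,v^\top\Sigma v\le3u\,v^\top\Sigma v .
$$
Apply this to the $q^2$ nonzero vectors $e_j\pm e_k$ with $j\le k$. By polarization, $4|\widehat\Sigma_{jk}-\Sigma_{jk}|\le6u(\Sigma_{jj}+\Sigma_{kk})$ for all $j,k$, except with probability $2q^{-c}$. ∎

**Proof of Lemma 2.** Let $D=\widetilde C-\widehat C$ and $d=D_{\cdot j}$. Comparing the objective (3) at $\widetilde C_{\cdot j}$ and $\widehat C_{\cdot j}$ gives
$$
\frac1{2n}\|Xd\|_2^2\le\langle Z_{\cdot j},d\rangle+\lambda_0(\|d_S\|_1-\|d_{S^c}\|_1)\le\lambda_0\|d_S\|_1-\frac{\lambda_0}2\|d_{S^c}\|_1 .
$$
Thus (A1) applies to $d$, and $\|d\|_1^2/h\le2\lambda_0\|d\|_1$. Hence $\|d\|_1\le4\sigma ht$.

Put $\widetilde Z=X^\top(Y-X\widetilde C)/n$. Optimality in (3) gives $\|\widetilde Z\|_\infty\le\lambda_0=2\sigma t$. Every entry of $\widehat\Sigma-\widetilde\Sigma=\widetilde Z^\top D+D^\top Z$ is therefore at most $3\sigma t\cdot4\sigma ht$ in absolute value. ∎

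**Proof of Lemma 3.** Let a subscript $A$ set the entries outside $A$ to zero. The map $H\Delta=(\Sigma\Delta\Sigma)_A$ is positive definite on $\mathcal A$, and the definition of $\gamma_2$ implies
$$
\|\Delta\|_\infty\le\gamma_2\|H\Delta\|_\infty\qquad(\Delta\in\mathcal A). \tag{12}
$$
Taking $\Delta=e_1e_1^\top$ shows that $\gamma_1^2\gamma_2\ge1$.

Put $r=2\gamma_2\eta$, and let $\Delta$ range over the cube $\{\Delta\in\mathcal A:\|\Delta\|_\infty\le r\}$. By (8), $\|\Delta\|_{\rm op}\le q_0r\le1/(4\Lambda)$. So $\Omega=\Omega^0+\Delta$ satisfies $(2\Lambda)^{-1}I\preceq\Omega\preceq\frac54\mu I$. We have the exact identity
$$
\Omega^{-1}=\Sigma-\Sigma\Delta\Sigma+Q(\Delta),\qquad Q(\Delta)=(\Delta\Sigma)^\top\Omega^{-1}(\Delta\Sigma).
$$
Each column of $\Delta\Sigma$ has Euclidean norm at most $\gamma_1\sqrt{q_0}\,r$. Hence $\|Q(\Delta)\|_\infty\le2\Lambda\gamma_1^2q_0r^2\le\eta$, again by (8).

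By (12), the continuous map $\Delta\mapsto H^{-1}\big(\Sigma-T+Q(\Delta)\big)_A$ sends the cube into itself. Brouwer's theorem says that a continuous self-map of a nonempty compact convex set in Euclidean space has a fixed point. At such a point,
$$
T-\Omega^{-1}=T-\Sigma+\Sigma\Delta\Sigma-Q(\Delta)
$$
vanishes on $A$, and its entries are bounded by $2\eta+\gamma_1^2r\le\theta\lambda_\Omega$. By strict convexity, this $\Omega$ is the unique minimizer of $\ell_T$ in $\mathcal A$. ∎

## Two examples concerning the printed statement

These examples are not part of the proof. In both, $p=2$, $X^\top X=nI$ and $\Sigma=s^2I$. The second row of $C^0$ is zero, and every entry of the first equals $M=Ks^2\epsilon$, where $\epsilon=\sqrt{\log(2q)/n}$. Then $p_0=q_0=1$, $\phi_0^2=1/2$ and $\gamma_2=2s^{-4}$. The printed (S4) reads $K\gtrsim2+2K\epsilon$. For a large fixed $K$ and any fixed $s$, all the printed assumptions therefore hold once $n/\log q$ is large.

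**Example 1.** Fix $q$ with $12q^{-c}<1/4$. Exchanging the rows of $C^0$ gives a second model at Kullback–Leibler divergence $K^2s^2q\log(2q)$, which does not depend on $n$. By Pinsker's inequality, the two models are within total variation distance $1/2$ when $s$ is small. For any nonrandom tuning, the procedure treats the two predictors symmetrically, so it finds the correct row support with the same probability under both models. The two success events are disjoint. That probability is therefore at most $3/4<1-12q^{-c}$.

**Example 2.** Take $s=1$ and $\lambda_0=\lambda_B$, and let $q\to\infty$. By (1), the gradient of $L_n$ in $B$ at the oracle is $-Z$. The oracle can thus minimize (2) only if $\lambda_B\ge\|Z_{2\cdot}\|_2\sim\sqrt{q/n}$. But $\|X^\top Y/n\|_\infty=O_p(\sqrt{\log q/n})$, so with probability tending to one any such level gives $\widetilde C=0$. The first relaxation then penalizes row 1, where the oracle is nonzero and the gradient vanishes. So the first iterate is not the oracle.

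## References

P. J. Bickel, Y. Ritov and A. B. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics*, 37, 2009.

P. Bühlmann and S. van de Geer. *Statistics for High-Dimensional Data*. Springer, 2011.

J. Fan and J. Lv. Nonconcave penalized likelihood with NP-dimensionality. *IEEE Transactions on Information Theory*, 57, 2011.

J. Fan, L. Xue and H. Zou. Strong oracle optimality of folded concave penalized estimation. *Annals of Statistics*, 42, 2014.

B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 28, 2000.

P.-L. Loh and M. J. Wainwright. Support recovery without incoherence: a case for nonconvex regularization. *Annals of Statistics*, 45, 2017.

P. Ravikumar, M. J. Wainwright, G. Raskutti and B. Yu. High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. *Electronic Journal of Statistics*, 5, 2011.

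A. J. Rothman, E. Levina and J. Zhu. Sparse multivariate regression with covariance estimation. *Journal of Computational and Graphical Statistics*, 19, 2010.

K.-A. Sohn and S. Kim. Joint estimation of structured sparsity and output structure in multiple-output regression via inverse-covariance regularization. *AISTATS*, 2012.

M. Wytock and J. Z. Kolter. Sparse Gaussian conditional random fields: algorithms, theory, and application to energy forecasting. *ICML*, 2013.

X.-T. Yuan and T. Zhang. Partial Gaussian graphical model estimation. *IEEE Transactions on Information Theory*, 60, 2014.

C.-H. Zhang and T. Zhang. A general theory of concave regularization for high-dimensional sparse estimation problems. *Statistical Science*, 27, 2012.

T. Zhang. Multi-stage convex relaxation for feature selection. *Bernoulli*, 19, 2013.

H. Zhao and H. Feng. Convex reparameterization and self-concordant algorithms for multivariate regression with covariance estimation. arXiv:2608.18441, 2026.

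Y. Zhu. A convex optimization formulation for multivariate regression. *Advances in Neural Information Processing Systems*, 33, 2020.

Y. Zhu and L. Li. Multiple matrix Gaussian graphs estimation. *Journal of the Royal Statistical Society, Series B*, 80, 2018.
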